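# Iterated Contraction of Action Theories in Polynomial Time, with Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Varzinczak gave a minimal-change semantics for contracting a law from an action theory, with algorithms meant to match it on modular theories. We give an operator that is correct for every action theory and every finite sequence of contractions. It runs in polynomial time and returns a single theory. The consequences of that theory in the original language, at every modal depth, are exactly the formulas valid in all the original and contracted models. The output uses auxiliary symbols and laws of the form $\varphi\to\langle a\rangle\psi$, and we show that both are needed. Contracting $k$ laws over $n$ atoms takes $O(kn^2)$ auxiliary atoms. For outputs made of such laws, this is optimal in the worst case when $n\ge10$ and $k\le2^{\lfloor n/5\rfloor}$.

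The operator also contracts arbitrary formulas of modal depth one, with the set of worlds kept fixed. At depth two, outputs of our form can need exponentially many auxiliary atoms. At depth three there is no polynomial-time operator, even with arbitrary modal output, unless NEXP = coNEXP. As in the original semantics, worlds are valuations throughout.

## 1 Introduction

Picture a robot that delivers parcels in an office building. She believes that with her badge she can always call the lift, that a call opens its doors, and that the doors are never open between floors. On Monday her badge is refused. On Tuesday a call leaves the doors shut. On Wednesday she finds them open halfway up the shaft.

Each day costs her a law, and each law can be given up in many minimal ways. She does not know in exactly which state the badge fails, so she must keep all the candidates. There may be exponentially many of them, and their number multiplies from day to day. Can she still keep one small theory that says exactly what she is entitled to believe?

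Varzinczak [16, 17] defined the minimal ways of giving up a law by a distance between Kripke models, and proposed algorithms for computing them. His main result [16, Theorems 5.2 and 5.3, Corollary 5.1] asserts that algorithms and semantics agree when the theory is *modular*, that is, when its static laws already entail all its Boolean consequences. The algorithms treat one law at a time, call an entailment oracle, and may return exponentially many theories. Moreover, the asserted agreement fails for effect laws (Section 5.1).

We here prove a correctness theorem for the same operations on models (Theorem 5.2). It needs no modularity and covers queries of every modal depth. It applies to whole sequences of contractions, where each step keeps all minimal outcomes. The result is one theory, computed without an oracle in time polynomial in the original theory and the whole sequence. We also extend the semantics to arbitrary formulas, by changing arrows only, and the theorem covers those of modal depth one. This addresses part of a question raised at the end of [16].

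The price is a richer output: it has auxiliary symbols, and laws saying that an action *may* have a given result. We show that neither can be dispensed with, and we prove lower bounds on the number of auxiliary atoms and for deeper contracted formulas.

Section 2 fixes the logic and Section 3 the semantics. Section 4 builds the operator, and Section 5 states its correctness and its limits. We then turn to postulates (Section 6), earlier work (Section 7) and some comments (Section 8) before concluding. The longer proofs are in the appendices.

## 2 Logical Preliminaries

### 2.1 Action Theories in Dynamic Logic

A *vocabulary* consists of a set $P$ of $n\ge1$ atoms and a finite nonempty set $Act$ of actions. It is listed in the input of every algorithm. A *valuation* is a set containing exactly one literal for each atom. We write $Val$ for the set of valuations and $\chi_u$ for the conjunction of the literals of $u$. Formulas are built with the Boolean connectives and the diamonds $\langle a\rangle$, and $[a]$ abbreviates $\neg\langle a\rangle\neg$. Lowercase Greek letters in laws denote Boolean formulas.

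**Definition 2.1 (Model [16]).** A *model* is a pair $M=\langle W,R\rangle$ with $\emptyset\ne W\subseteq Val$ and $R\subseteq W\times Act\times W$. The elements of $R$ are *arrows*. We put $R_a(w)=\{x:(w,a,x)\in R\}$ and $out(w)=\{(a,x):(w,a,x)\in R\}$.

Truth at a world is defined as usual. We write $M\models\Psi$ if $\Psi$ is true at every world of $M$, and $\Sigma\models\Psi$ if this holds for every model of $\Sigma$. A formula is *valid* in a set of models if every member is a model of it. It is *satisfiable* in the set if it is true at some world of some member. A *generated submodel* consists of a nonempty set of worlds closed under successors, with all arrows leaving them. Passing to a generated submodel preserves truth at its worlds.

**Definition 2.2 (Laws).** A *static law* is a Boolean formula. An *effect law* has the form $\alpha\to[a]\beta$. A *possibility law* has the form $\alpha\to\langle a\rangle\beta$, and it is an *executability law* if $\beta=\top$. An *action theory* is a finite set of static, effect and executability laws. An *extended action theory* may also contain arbitrary possibility laws.

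We omit antecedents $\top$. A modal law *applies* at $w$ if $w$ satisfies its antecedent. An arrow $(w,a,x)$ *witnesses* $\alpha\to\langle a\rangle\beta$ if $x$ satisfies $\beta$.

Let $\Phi$ have modal depth at most one, with modal subformulas $\langle a_j\rangle\gamma_j$ for $1\le j\le r$. The *type* of a set $O\subseteq Act\times Val$ is
$$tp(O)=\{j:\text{some }(a_j,x)\in O\text{ has }x\models\gamma_j\}.$$
The truth of $\Phi$ at $u$ depends only on $u$ and $tp(out(u))$.

### 2.2 Greatest Models and Cells

**Definition 2.3 (Cell).** Let $U$ be an extended action theory and $Z$ a nonempty family of subsets of $Val$, called *demands*. The *cell* $C(U,Z)$ is the set of models of $U$ whose set of worlds meets every demand.

**Lemma 2.1.** Let $U$ be an extended action theory.

1. If $U$ has a model, it has a model $G(U)$ containing the worlds and arrows of all others. One can compute $G(U)$, or find that there is none, in time $2^{O(n)}$ times a polynomial in the input size.
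2. If $C(U,Z)\neq\emptyset$, then $G(U)\in C(U,Z)$, and every model of $U$ is a generated submodel of a member of $C(U,Z)$.
3. For $\Phi$ as above, $U\models\Phi$ can be decided in time $2^{O(n+r)}$ times a polynomial.

**Proof.** (1) We use elimination in the style of Pratt [15]. Start with all valuations satisfying the static laws and all arrows between them that obey the effect laws. Repeatedly delete a world at which some possibility law fails, with its incident arrows. Every model of $U$ remains inside the structure at each stage. The final structure, if nonempty, is a model of $U$.

(2) The first claim follows from (1). Given a model of $U$, add to it the missing worlds of $G(U)$ and the arrows of $G(U)$ leaving those worlds. The result is in the cell and has the given model as a generated submodel.

(3) Assume that $G(U)$ exists. For each of its worlds $u$ and each $\tau\subseteq\{1,\dots,r\}$, consider the structure obtained by keeping at $u$ only those $o\in out(u)$ with $tp(\{o\})\subseteq\tau$. Test whether it is a model of $U$ falsifying $\Phi$ at $u$. If any model of $U$ falsifies $\Phi$ at $u$, the test succeeds for the type $\tau$ that $out(u)$ has in that model. ∎

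### 2.3 Representing Sets of Models

**Definition 2.4 (Representation).** Let $\mathcal M$ be a set of models. Let $\Sigma$ be a finite set of formulas over a vocabulary that may have additional, *auxiliary*, atoms and actions. Then $\Sigma$ *represents* $\mathcal M$ if, for every formula $\Psi$ over the original vocabulary,
$$\Sigma\models\Psi\quad\text{if and only if}\quad\Psi\text{ is valid in }\mathcal M.$$

This is the modal version of query equivalence [2]. Equivalently, the same original formulas are satisfiable in $\mathcal M$ and in the models of $\Sigma$.

## 3 Semantics of Action Theory Change

In [16, Section 3], contracting a law from a model means selecting the closest admissible modifications that falsify it. Closeness compares symmetric differences by inclusion, first for worlds and then for arrows (see also [17, Definition 2.11]). We spell out the resulting set $contract(M,\Phi)$ for $M\models\Phi$, the only case we need.

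### 3.1 Model Contraction of Executability Laws

**Definition 3.1.** The members of $contract(M,\varphi\to\langle a\rangle\top)$ are obtained by choosing one $\varphi$-world of $M$ and deleting all $a$-arrows leaving it.

### 3.2 Model Contraction of Effect Laws

Here one arrow is added, and its target must be relevant. An atom is *essential* to a Boolean formula if the truth function of the formula depends on it. A consistent set $B$ of literals *forces* $\theta$ in $W$ if every $x\in W$ with $B\subseteq x$ satisfies $\theta$. Let $base(\theta,W)$ consist of the inclusion-minimal sets of literals, over atoms essential to $\theta$, that force $\theta$ in $W$.

Relevance refers to the current set of models $\mathcal M\ni M$. Let $Succ(u)$ be the set of valuations that are $a$-successors of $u$ in some member of $\mathcal M$.

**Definition 3.2 (Relevant Target [16]).** Let $u,v\in W$ with $u\models\varphi$ and $v\not\models\psi$. For a literal $\ell\in v$, consider these conditions:

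- (a) some $B\in base(\neg\psi,W)$ has $\ell\in B\subseteq v$;
- (b) for some $\theta$ true throughout $Succ(u)$, some $B\in base(\theta,W)$ has $\ell\in B\subseteq v$;
- (c) some member of $Succ(u)$ contains $\ell$.

Then $v$ is a *relevant target* of $u$ if every $\ell\in v\setminus u$ satisfies (a) or (b), and every $\ell\in v\cap u$ satisfies (a) or (c).

**Definition 3.3.** The members of $contract(M,\varphi\to[a]\psi)$ are obtained by adding one arrow $(u,a,v)$, where $v$ is a relevant target of $u$.

Conditions (a) and (b) can each be certified by one world. Let $H$ be the set of atoms essential to $\psi$. Let $\Delta(x)$ be the set of atoms of $H$ on which $x$ and $v$ differ.

**Lemma 3.1.** Let $\ell\in v$ be a literal over the atom $p$.

1. Condition (a) holds if and only if some $\psi$-world $x\in W$ has $p\in\Delta(x)$ and no $\psi$-world $y\in W$ has $\Delta(y)\subsetneq\Delta(x)$.
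2. Condition (b) holds if and only if some $x\in W\setminus Succ(u)$ has $\ell\notin x$.

**Proof.** (1) This is a familiar fact about minimal transversals (cf. [1]). Identify a subset of $v$ with its set of atoms. A set $B\subseteq H$ forces $\neg\psi$ exactly when it meets $\Delta(y)$ for every $\psi$-world $y\in W$.

Suppose that $B$ is minimal with this property and $p\in B$. Then $B\cap\Delta(y)=\{p\}$ for some $\psi$-world $y$. Choose a $\psi$-world $x$ with $\Delta(x)\subseteq\Delta(y)$ minimal. As $B$ meets $\Delta(x)$, we have $p\in\Delta(x)$.

Conversely, for $x$ as in the statement, $(H\setminus\Delta(x))\cup\{p\}$ meets every $\Delta(y)$. A minimal subset with this property meets $\Delta(x)$, so it contains $p$.

(2) If $\theta$ and $B$ establish (b), then some $x\in W$ extends $B\setminus\{\ell\}$ and falsifies $\theta$. Hence $x\notin Succ(u)$ and $\ell\notin x$. Conversely, given such an $x$, take $\theta=\neg\chi_x$. Every atom is essential to $\theta$, and $\{\ell\}$ forces it while $\emptyset$ does not. ∎

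### 3.3 Model Contraction of Static Laws

**Definition 3.4.** For a static law $\varphi$, the members of $contract(M,\varphi)$ are obtained by adding one world that falsifies $\varphi$, and no arrows.

### 3.4 Other Formulas and Sequences

The following two definitions extend [16]. The first keeps its distance, and its principle that a change in the behavior of actions should leave the possible states alone.

**Definition 3.5 (Free Contraction).** For an arbitrary formula $\Phi$, the *free* contraction $contract(M,\Phi)$ consists of the models with the same worlds as $M$ that falsify $\Phi$ and, among those, differ from $M$ by an inclusion-minimal set of arrows.

A *request* is a formula together with the choice of one of Definitions 3.1, 3.3, 3.4 and 3.5 that applies to it. In the first three cases we speak of a *law request*.

**Definition 3.6.** If some member of $\mathcal M$ falsifies $\Phi$, put $\mathcal M\ominus\Phi=\mathcal M$. Otherwise put
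$$\mathcal M\ominus\Phi=\mathcal M\cup\bigcup_{M\in\mathcal M}contract(M,\Phi).$$
Given a theory $\mathcal T$ and requests $\Phi_1,\dots,\Phi_k$, let $\mathcal M_0$ be the set of all models of $\mathcal T$ and let $\mathcal M_i=\mathcal M_{i-1}\ominus\Phi_i$.

The first clause is the preservation test made by the algorithms of [16]. The second collects all the outcomes $\mathcal M\cup\{M'\}$ defined there, as does the semantic side of [16, Corollary 5.1].

## 4 Syntactic Operators for Contraction

The idea is to leave every choice open and to name it by auxiliary atoms. Fix an extended action theory $\mathcal T$ and $k\ge1$ requests, the free ones having modal depth at most one. Let $L$ be the length of this input.

### 4.1 Certificates and Markers

Request $i$ gets a block of new atoms, called *parameters*. An assignment to this block is a *certificate*, and an assignment to the first $i$ blocks is a *script* of length $i$. Let $m$ be the total number of parameters.

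Each block contains an activation bit $e_i$ and $n$ bits naming a valuation $u_i$. For a valuation $z$ named by parameters $z_p$, we let $\chi_z$ stand for $\bigwedge_{p\in P}(p\leftrightarrow z_p)$. Put $h_i=e_i\wedge\chi_{u_i}$.

A change at $u_i$ splits a law into two cases, and repeated splitting would be exponential. To avoid it we allow *markers* $@_i$ in consequents. On an arrow $(w,a,x)$, the marker $@_i$ has the truth value that $h_i$ has at the source $w$.

Markers are eliminated once, at the end. A law $\alpha\to[a]\beta$ is replaced by
$$\Bigl(\alpha\wedge\bigwedge_{t}\neg h_t\Bigr)\to[a]\beta^0\qquad\text{and}\qquad(\alpha\wedge h_t)\to[a]\beta^t\quad(1\le t\le k).$$
Here $\beta^0$ replaces each marker by $\bot$, and $\beta^t$ replaces $@_i$ by a formula in the parameters saying "$e_i$ and $u_i=u_t$". Possibility laws are treated in the same way. For any fixed values of the parameters, the replacement preserves meaning.

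We construct lists $U_0=\mathcal T,U_1,\dots,U_k$ of laws with parameters and markers. A script $c$ of length $i$ turns $U_i$ into an extended action theory $U_i[c]$ over the original vocabulary. We also define demands $Z_i[c]$, starting from $Z_0=\{Val\}$, and say when a certificate is *admissible*.

In the rules below we drop the index $i$. If $e=0$, each rule leaves the meaning of the list unchanged, and we keep the demands. Admissibility and the new demands are specified for $e=1$. They refer to the list before the step and to $\mathcal M_{i-1}$.

Two rules use the following operation. Let $A\subseteq Act\times Val$ be given by parameters, as a number of slots for each action. A slot consists of a presence bit $f$ and a valuation $x$. Let $\nu_a$ be the disjunction of the formulas $f\wedge\chi_x$ over the slots for $a$. To **insert $A$**, do the following for each action $a$:

- in every effect law for $a$, replace the consequent $\beta$ by $\beta\vee(@\wedge\nu_a)$;
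- in every possibility law for $a$, replace $\beta$ by $\beta\wedge\neg(@\wedge\nu_a)$;
- then add $(h\wedge f)\to\langle a\rangle\chi_x$ for each slot.

**Lemma 4.1.** Fix the parameters, with $e=1$, and let $M'$ contain $u$. Then $M'$ satisfies the list after the insertion if and only if $A\subseteq out(u)$ and removing $A$ from $out(u)$ gives a model of the list before it.

**Proof.** The added laws say that $A\subseteq out(u)$. The formula $@\wedge\nu_a$ holds on exactly these arrows. They are therefore exempt from the old effect laws, and cannot witness the old possibility laws. ∎

### 4.2 Contracting Executability Laws

For $\varphi\to\langle a\rangle\top$, the certificate is $(e,u)$.

- **Rule.** Conjoin $\neg h$ to the antecedent of every possibility law for $a$. Add $h\to[a]\bot$.
- **Admissibility.** $u\models\varphi$.
- **Demands.** Add $\{u\}$. For each old possibility law $\lambda$ for $a$ that applies at $u$, add the set $\zeta_\lambda$ of those $x$ such that $(u,a,x)$ witnesses $\lambda$ and obeys the old effect laws.

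In our scenario, $badge\to\langle call\rangle\top$ becomes $(badge\wedge\neg h)\to\langle call\rangle\top$ together with $h\to[call]\bot$. The badge fails in at most one state, and the parameters say which.

### 4.3 Contracting Effect Laws

For $\varphi\to[a]\psi$, the certificate consists of $e$, valuations $u$ and $v$, a set $H\subseteq P$, and a bit $f_p$ and a valuation $x_p$ for each atom $p$. Let $\ell_p$ be the literal of $v$ over $p$. Define $\Delta$ from $v$ and $H$ as in Lemma 3.1. Let $\kappa_p$ be a Boolean formula, of size $O(n)$ in the atoms and parameters, that is true at $y$ exactly when $\Delta(y)\subsetneq\Delta(x_p)$.

- **Rule.** Add the static laws $(e\wedge f_p\wedge\psi)\to\neg\kappa_p$ for $p\in P$. Then insert $\{(a,v)\}$.
- **Admissibility.** We require that $u\models\varphi$, that $v\not\models\psi$, and that $H$ is the set of atoms essential to $\psi$. If $f_p=1$, then $x_p\models\psi$ and $p\in\Delta(x_p)$. If $f_p=0$ and $\ell_p\in u$, then condition (c) holds for $\ell_p$.
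- **Demands.** Add $\{u\}$. If $f_p=1$, add $\{x_p\}$. If $f_p=0$ and $\ell_p\notin u$, add $\{x\in Val\setminus Succ(u):\ell_p\notin x\}$.

### 4.4 Contracting Static Laws

For a static law $\varphi$, the certificate is $(e,u)$.

- **Rule.** Replace each static law $\sigma$ by $\sigma\vee h$. Conjoin $\neg h$ to the antecedent of every other law. Then add $h\to[a]\bot$ and $[a]\neg h$ for every action $a$.
- **Admissibility.** $u\not\models\varphi$.
- **Demands.** Remove $u$ from every old demand, and add $\{u\}$.

### 4.5 Contracting Formulas of Depth One

Let $\Phi$ have modal subformulas $\langle a_j\rangle\gamma_j$ for $1\le j\le r$. The certificate consists of:

- the bit $e$ and the valuation $u$;
- a set $\tau\subseteq\{1,\dots,r\}$, given by bits $\tau_j$;
- a set $A$, given by $r$ slots for each action;
- a bit $f_\lambda$ and a valuation $d_\lambda$ for each possibility law $\lambda$ of the current list.

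Let $a_\lambda$ be the action of $\lambda$, and put $D=\{(a_\lambda,d_\lambda):f_\lambda=1\}$. Intuitively, $A$ is added at $u$, $D$ is deleted, and the arrows that are kept have type $\tau$.

- **Rule.** Conjoin $\neg(h\wedge f_\lambda)$ to the antecedent of each $\lambda$. Add $(h\wedge\tau_j)\to\langle a_j\rangle\gamma_j$ and $(h\wedge\neg\tau_j)\to[a_j]\neg\gamma_j$ for each $j$. Then insert $A$.
- **Admissibility.** We require $A\cap D=\emptyset$. If $f_\lambda=1$, the arrow $(u,a_\lambda,d_\lambda)$ witnesses $\lambda$ and obeys the old effect laws. For every $O\subseteq A\cup D$, the formula $\Phi$ is false at $u$ under the type $\tau\cup tp(O)$ if and only if $O=A$.
- **Demands.** Add $\{u\}$, and add $\{x\}$ for every $(a,x)\in D$.

### 4.6 Assembling the Output

Write $C_i(c)=C(U_i[c],Z_i[c])$.

**Definition 4.1 (Good Script).** The empty script is *good* if $\mathcal T$ has a model. A script $c$ of length $i\ge1$ is *good* if its prefix of length $i-1$ is good, $C_i(c)\ne\emptyset$, and one of the following holds:

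- $e_i=0$;
- $\Phi_i$ is valid in $\mathcal M_{i-1}$ and the last certificate is admissible.

Goodness may take exponential time to decide. The operator therefore writes down laws that enforce it.

**Lemma 4.2.** One can compute in polynomial time an action theory $\mathcal K$, over a set $Q$ of $O(m)$ auxiliary atoms that includes the parameters and over four auxiliary actions, such that:

1. in every model of $\mathcal K$, over any vocabulary containing its symbols, the parameters form a good script at every world;
2. for each good script $c$ of length $k$, there is a model of $\mathcal K$ in which the parameters have the value $c$ everywhere.

**Proof.** See Appendix B. ∎

**Algorithm 1 (Contraction of a sequence of requests).**

1. Starting from $\mathcal T$, apply the rules for $\Phi_1,\dots,\Phi_k$ in turn, obtaining $U_k$.
2. Eliminate the markers.
3. Add the theory $\mathcal K$ of Lemma 4.2.
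4. Add the frame axioms $q\to[a]q$ and $\neg q\to[a]\neg q$ for all $q\in Q$ and all original actions $a$.
5. Return the resulting theory $\mathcal T'$.

## 5 Correctness of the Operator

### 5.1 Two Counter-Examples

We first show why the output language has to grow. Both examples start from a modular action theory.

**Proposition 5.1.** Let $P=\{p\}$, $\mathcal T=\{\langle a\rangle\top,[a]p\}$, and contract the effect law $[a]p$. No action theory represents $\mathcal M_1$, whatever auxiliary symbols it uses.

**Proof.** Contraction only adds arrows here, so $\langle a\rangle p$ is valid in $\mathcal M_1$. The law $[a]p$ is not valid. Indeed, in a model containing both valuations, $\{\neg p\}$ is a relevant target of $\{p\}$ by condition (a).

An action theory representing $\mathcal M_1$ would thus have a model with an $a$-arrow from some world $w$ to a $\neg p$-world. Delete the other $a$-arrows leaving $w$. All static, effect and executability laws still hold, but $\langle a\rangle p$ is false at $w$. ∎

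On this input, Algorithm 2 of [16] returns, for the context $\neg p$, a theory equivalent to $\{\langle a\rangle\top,\ p\to[a]p\}$. A single $\neg p$-world with a loop is a model of it and falsifies $\langle a\rangle p$. Hence Theorem 5.3 and Corollary 5.1 of [16] do not hold as stated.

**Proposition 5.2.** Let $n\ge2$, $Act=\{a\}$, $\mathcal T=\{\langle a\rangle\top\}$, and contract the executability law $\langle a\rangle\top$. Every set of formulas that represents $\mathcal M_1$ without auxiliary symbols contains a formula of modal depth at least $2^n-1$.

**Proof.** The set $\mathcal M_1$ consists of the models with at most one world lacking a successor. List the valuations as $w_0,\dots,w_N$, where $N=2^n-1$. Let $M$ have the arrows $w_1\to w_0$ and $w_i\to w_{i+1}$ for $1\le i<N$.

Suppose that $\Sigma$ represents $\mathcal M_1$ and has depth less than $N$. Its members are valid in $\mathcal M_1$. Adding a loop at $w_N$ puts $M$ into $\mathcal M_1$ and does not affect formulas of this depth at $w_0$ or $w_1$. Adding a loop at $w_0$ instead also puts $M$ into $\mathcal M_1$, and affects no formula at the other worlds $w_2,\dots,w_N$. So $M\models\Sigma$. But
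$$\langle a\rangle(\chi_{w_0}\wedge[a]\bot)\wedge\langle a\rangle^{N-1}(\chi_{w_N}\wedge[a]\bot)$$
is true at $w_1$ and unsatisfiable in $\mathcal M_1$. ∎

### 5.2 Correctness for Arbitrary Action Theories

In the next two theorems, $\mathcal T$ is any extended action theory. Each of $\Phi_1,\dots,\Phi_k$ is a law request or a free request of modal depth at most one.

**Theorem 5.1.** For every $i\le k$, the set $\mathcal M_i$ is the union of the cells $C_i(c)$ over the good scripts $c$ of length $i$. In particular:

1. every member of $\mathcal M_k$ is a model of $U_k[c]$ for some good $c$;
2. for every good $c$, every model of $U_k[c]$ is a generated submodel of a member of $\mathcal M_k$.

**Proof.** See Appendix A. ∎

This gives both directions of the correspondence between syntax and semantics, for a family of theories over the original vocabulary. Our main theorem replaces the family by one theory.

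**Theorem 5.2.** Algorithm 1 runs in time polynomial in the total size of the vocabulary, $\mathcal T$ and $\Phi_1,\dots,\Phi_k$. It returns an extended action theory $\mathcal T'$ such that, for every formula $\Psi$ over the original vocabulary,
$$\mathcal T'\models\Psi\quad\text{if and only if}\quad M\models\Psi\text{ for every }M\in\mathcal M_k.$$
The theory $\mathcal T'$ has at most four auxiliary actions. If all requests are law requests, it has $O(kn^2)$ auxiliary atoms. If they are all for static or executability laws, it has $O(kn)$.

**Proof.** See Appendix B. ∎

### 5.3 Limits of Correct Contraction

The quadratic number of atoms per effect law is unavoidable. The next two bounds are unconditional, and allow outputs of any size with any number of auxiliary actions.

**Theorem 5.3.** Let $n\ge10$, $1\le k\le2^{\lfloor n/5\rfloor}$, $Act=\{a,b\}$ and $\mathcal T=\{[a]\bot\}$. There are $k$ effect laws, each of size polynomial in $n$, such that every extended action theory representing $\mathcal M_k$ has at least $k\lfloor n/5\rfloor^2$ auxiliary atoms.

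The restriction of free requests to depth one is also necessary.

**Theorem 5.4.** Let $\mathcal T=\{[a]\bot,\langle b\rangle\top\}$, and let $\Phi_1$ be the free request $\langle b\rangle[a]\bot$. Every extended action theory representing $\mathcal M_1$ has at least $n2^n$ auxiliary atoms.

One level higher, allowing arbitrary modal formulas in the output does not help.

**Theorem 5.5.** There are a fixed action theory and a fixed free request of modal depth three with the following property. If a finite set of modal formulas representing $\mathcal M_1$, with any auxiliary symbols, can be computed in time polynomial in $n$, then NEXP = coNEXP.

**Proof of Theorems 5.3–5.5.** See Appendix C. ∎

## 6 Assessment of Postulates for Change

Let $\mathcal T'$ be the output for one request $\Phi$. We consider the postulates of Katsuno and Mendelzon [11], comparing theories by their consequences over the original vocabulary. The first four statements follow at once from Theorem 5.2 and Definition 3.6.

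**Monotonicity.** Every consequence of $\mathcal T'$ is a consequence of $\mathcal T$.

**Preservation.** If $\mathcal T\not\models\Phi$, the two theories have the same consequences.

**Success.** If $\mathcal T\models\Phi$ and $contract(M,\Phi)\neq\emptyset$ for some model $M$ of $\mathcal T$, then $\mathcal T'\not\models\Phi$.

**Equivalence.** For the same request, equivalent theories give outputs with the same consequences.

**Recovery.** $\mathcal T'\cup\{\Phi\}\models\mathcal T$.

**Proof of Recovery.** By Appendix B, every world of a model of $\mathcal T'\cup\{\Phi\}$ lies in a slice that is, over the original vocabulary, a generated submodel $S$ of some $M'\in\mathcal M_1$. Moreover $S\models\Phi$. Suppose that $M'$ is not a model of $\mathcal T$. By Appendix A, it arises from a model $M$ of $\mathcal T$ by adding one isolated world $u$ or by changing the arrows leaving one world $u$, and $\Phi$ is false at $u$. Thus $S$ omits $u$ and is a generated submodel of $M$. In either case $S\models\mathcal T$. ∎

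We do not claim that $\mathcal T'$ is modular. None of our results needs it to be.

## 7 Related Work

The closest work is Varzinczak's [16, 17], which refines that of Herzig, Perrussel and Varzinczak [9]. The models, the distance, relevant targets and the three operations on laws come from there. So does the idea of weakening a law in one complete context. The journal version [17] keeps the modularity hypothesis, to be ensured beforehand by the methods of [10], and its algorithms still return sets of action theories. Eiter et al. [4] update action descriptions with a notion of minimality based on sets of laws, so their results concern a different semantics.

Asking for a small representation of a changed theory, possibly with new atoms, goes back to Cadoli et al. [2], who studied propositional revision. Liu et al. [14] showed that auxiliary symbols avoid an exponential blow-up in updates of description logic ABoxes. Their updates prescribe the atomic facts to be changed. In our setting the change ranges over exponentially many minimal candidates, and the theory consists of global axioms.

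For DL-Lite, Kharlamov, Zheleznyakov and Calvanese [12] describe the result of model-based evolution as a union of prototypes. Our cells play a similar role. Zheleznyakov et al. [18] study a local contraction operator of the same general shape as Definition 3.6, and prove inexpressibility results in the spirit of Section 5.1. Guimarães, Ozaki and Ribeiro [8] respond to inexpressibility by passing to a closest finitely representable set of models. We keep the consequences exact and enlarge the language.

Several tools in the proofs are standard. Encoding exponential-time computation by modal axioms is due to Fischer and Ladner [6], using alternation [3]. Lemma C.1 is a fooling-set argument [13]. Expressing a universal condition through minimality, as in Theorem 5.5, follows the method of Eiter and Gottlob [5].

## 8 Comments

### 8.1 The Cost of Queries

Algorithm 1 leaves the logical work to the time when a query is asked. Theorem 5.2 is thus a polynomial-time reduction from reasoning after any sequence of our contractions to plain entailment from an extended action theory. By Lemma 2.1(3), deciding whether a formula of depth at most one is valid in $\mathcal M_k$ is in EXPTIME, even when $k$ is part of the input.

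### 8.2 Richer Queries

The proof of Theorem 5.2 uses only that $\Psi$ mentions original symbols and that its truth is preserved under generated submodels. The theorem therefore also holds for queries in full PDL, with iteration, and in the modal $\mu$-calculus.

## 9 Concluding Remarks

We have shown that the minimal-change contraction of laws has an exact syntactic counterpart, computable in polynomial time for arbitrary action theories and arbitrary sequences. It requires possibility laws and auxiliary symbols. For outputs made of laws, our bound on the auxiliary atoms is tight in the range of Theorem 5.3, and depth one is the limit for free contraction.

Two questions remain open. The first is whether free contraction at depth two has a polynomial-time operator when the output may contain arbitrary modal formulas. The second is whether a similar theorem holds for the revision operators of [16], where one step can alter exponentially many worlds.

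## Appendix A: Proof of Theorem 5.1

**Lemma A.1.** Fix a script of length $i-1$ whose cell $C=C(U,Z)$ is contained in $\mathcal M_{i-1}$. Suppose that $\Phi=\Phi_i$ is valid in $\mathcal M_{i-1}$. Then $\bigcup_{M\in C}contract(M,\Phi)$ is the union of the new cells given by the admissible certificates with $e=1$.

**Proof.** We treat the four kinds of request in turn. Note that every member of $C$ is a model of $\Phi$.

*Executability laws.* Let $M'$ arise from $M\in C$ by deleting the $a$-arrows at a $\varphi$-world $u$. The certificate $(1,u)$ is admissible, and $M'$ satisfies the new list. Each $\zeta_\lambda$ contains a former successor of $u$, which is still a world. So $M'$ is in the new cell.

Conversely, let $M'$ be in the new cell of an admissible certificate. It contains the $\varphi$-world $u$, and no $a$-arrow leaves $u$. It satisfies $U$, except perhaps for possibility laws for $a$ at $u$. For each such law $\lambda$ that applies at $u$, add an $a$-arrow from $u$ to a world in $\zeta_\lambda$. This gives $M\in C$ with $M'\in contract(M,\Phi)$.

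*Effect laws.* Let $M'$ arise from $M\in C$ by adding $(u,a,v)$ with $v$ relevant. This arrow is not in $M$, since $M\models\Phi$. Let $H$ be the set of essential atoms. If $\ell_p$ satisfies (a), put $f_p=1$ and take $x_p$ from Lemma 3.1(1). Otherwise put $f_p=0$, so that $\ell_p$ satisfies (c) if $\ell_p\in u$, and (b) if $\ell_p\notin u$. This certificate is admissible. By Lemma 3.1, $M$ satisfies the added static laws and meets the new demands. By Lemma 4.1, $M'$ is in the new cell.

Conversely, let $M'$ be in the new cell of an admissible certificate. By Lemma 4.1 it contains $(u,a,v)$, and deleting that arrow gives a model $M\in C$ satisfying the added static laws. If $f_p=1$, then $x_p$ is a world of $M$ and Lemma 3.1(1) gives (a) for $\ell_p$. If $f_p=0$, we get (c) from admissibility when $\ell_p\in u$, and (b) from the demand and Lemma 3.1(2) when $\ell_p\notin u$. So $v$ is relevant and $M'\in contract(M,\Phi)$.

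*Static laws.* Let $u\not\models\varphi$. No member of $C$ contains $u$. A model lies in the new cell exactly when $u$ is an isolated world of it, and the remaining structure satisfies $U$ and meets every demand of $Z$. That structure is nonempty because $Z\ne\emptyset$. So the new cell consists of the members of $C$ with $u$ added, as required.

*Free requests.* Let $M\in C$ and $M'\in contract(M,\Phi)$, with $\Phi$ false at $u$ in $M'$. Undoing changes at other worlds keeps $\Phi$ false at $u$. By minimality, the two models differ only in $out(u)$. Write this set as $K\cup D^*$ in $M$ and as $K\cup A$ in $M'$, with $K$, $D^*$ and $A$ pairwise disjoint.

By minimality again, removing any member of $A$ from $K\cup A$ changes the type. Each member is thus the only one contributing some index $j$, and so $|A|\le r$. Put $\tau=tp(K)$. For each possibility law $\lambda$ that applies at $u$ and has no witness in $K$, put $f_\lambda=1$ and choose its witness $(a_\lambda,d_\lambda)$ in $D^*$. Put $f_\lambda=0$ otherwise. Then $D\subseteq D^*$.

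If $O\subseteq A\cup D$ and $O\neq A$, the model with $out(u)=K\cup O$ is strictly closer to $M$ than $M'$ is. It therefore satisfies $\Phi$. Hence the certificate is admissible, and Lemma 4.1 shows that $M'$ is in its cell.

Conversely, let $M'$ be in the new cell of an admissible certificate, and put $K=out(u)\setminus A$. By Lemma 4.1, $A\subseteq out(u)$ and $tp(K)=\tau$. Moreover, the model with $out(u)=K$ satisfies $U$, except perhaps for the laws with $f_\lambda=1$ at $u$.

We have $K\cap D=\emptyset$. Indeed, for $d\in K\cap D$, the set $O=A\cup\{d\}$ would differ from $A$ and satisfy $\tau\cup tp(O)=\tau\cup tp(A)$, against admissibility.

Let $M$ be $M'$ with $out(u)$ replaced by $K\cup D$. The demands ensure that the targets in $D$ are worlds, and admissibility then gives $M\in C$. The model $M'$ falsifies $\Phi$ at $u$. Any model on the same worlds that is strictly closer to $M$ agrees with $M$ outside $u$, and has $out(u)=K\cup O$ for some $O\subseteq A\cup D$ other than $A$. It satisfies $\Phi$ at $u$ by admissibility, and elsewhere because $M$ does. So $M'\in contract(M,\Phi)$. ∎

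**Proof of Theorem 5.1.** We use induction on $i$. For $i=0$, the only cell is $C(\mathcal T,\{Val\})=\mathcal M_0$.

For the step, certificates with $e_i=0$ reproduce the cells whose union is $\mathcal M_{i-1}$. If $\Phi_i$ is not valid in $\mathcal M_{i-1}$, no other good scripts exist and $\mathcal M_i=\mathcal M_{i-1}$. If it is valid, Lemma A.1 shows that the good scripts with $e_i=1$ contribute exactly $\bigcup_{M\in\mathcal M_{i-1}}contract(M,\Phi_i)$.

Claim (1) is now immediate, and claim (2) follows from Lemma 2.1(2). ∎

## Appendix B: Proof of Theorem 5.2

**Lemma B.1.** The number $m$ is polynomial in $L$, and $U_k$ can be computed, and its markers eliminated, in polynomial time. The good scripts can be listed in time $2^{O(m)}L^{O(1)}$.

**Proof.** A step adds $O(n+(r+1)|Act|)$ laws, where $r$ is the number of modal subformulas of the request. This bound does not depend on the current list. So all lists have polynomially many laws, and all certificates have polynomial length. A step lengthens each existing law by an additive polynomial amount, and never duplicates a subformula of it. Eliminating markers costs one further polynomial factor.

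We list the good scripts stage by stage, with their theories and demands. There are at most $2^m$ scripts at each stage. Each has polynomially many demands, which we store as tables of $2^n$ bits. Note that $n\le m$ and $r\le m$.

Suppose that stage $i-1$ is complete. By Theorem 5.1 and Lemma 2.1(2), the set $Succ(u)$ is the union of the sets $R_a(u)$ in the models $G(U_{i-1}[c])$ for good $c$. For the same reason, $\Phi_i$ is valid in $\mathcal M_{i-1}$ exactly when all these theories $U_{i-1}[c]$ entail it. Lemma 2.1(3) decides this.

Admissibility and the new demands are then obtained by enumerating valuations and, for a free request, the at most $2^m$ subsets of $A\cup D$. Finally, a new cell is nonempty exactly when its greatest model exists and meets its demands. All of this fits the stated bound. ∎

**Proof of Lemma 4.2.** If $L\ge2^m$, Lemma B.1 lists the good scripts in polynomial time. We let $\mathcal K$ consist of one static law, their disjunction.

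Suppose that $L<2^m$. By Lemma B.1, a fixed deterministic one-tape Turing machine, given the input of Algorithm 1 followed by $c$, decides whether $c$ is good in time $2^{O(m)}$. Choose $s=O(m)$ so that the input length and the running time are below $2^s-3$.

Let $Tab_c(t,j)$, for $0\le t,j<2^s$, be the usual computation table over a fixed alphabet $\Gamma$. Its first and last columns hold a border symbol, and the final configuration is repeated after halting. There is a fixed function $\delta$ such that
$$Tab_c(t+1,j)=\delta\bigl(Tab_c(t,j-1),\,Tab_c(t,j),\,Tab_c(t,j+1)\bigr),$$
with columns taken modulo $2^s$. We normalize the machine so that $c$ is good exactly when $Tab_c(2^s-1,1)$ is a designated symbol $acc$.

Besides the parameters, $Q$ has $2s+O(1)$ atoms encoding numbers $t,j$ and symbols $y_{-1},y_0,y_1\in\Gamma$. A world is *truthful* if $y_d=Tab_c(t,j+d)$ for $d\in\{-1,0,1\}$, where $c$ is its own script. The auxiliary actions are $g,g_{-1},g_0,g_1$. The theory $\mathcal K$ says the following.

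1. Each $y_d$ encodes a symbol of $\Gamma$. If $t=0$, the world is truthful.
2. All four actions preserve the parameters.
3. The action $g_d$ is executable when $t>0$. It decreases $t$ by one and replaces $j$ by $j+d$.
4. For every $y\in\Gamma$, we have $(y_d=y)\to[g_d]\bigl(\delta(y_{-1},y_0,y_1)=y\bigr)$.
5. We have $\langle g\rangle\top$ and $[g](t=2^s-1\wedge j=1\wedge y_0=acc)$.

Item 1 is a static law of polynomial size: it lists the $O(L+m)$ nonblank positions of the first row, reading the bits of $c$ from the parameters. Item 3 needs an executability law and two effect laws for each bit of $t$ and $j$, for each $d$. Their antecedents are the polynomial-size formulas for the bits of $t-1$ and $j+d$. So $\mathcal K$ is an action theory, computable in polynomial time.

In any model of $\mathcal K$, every world is truthful, by induction on $t$. For $t=0$ this is item 1. For $t>0$, the world has a $g_d$-successor with the same script, at time $t-1$ and column $j+d$. That successor is truthful, so item 4 gives $y_d=Tab_c(t,j+d)$. Item 5 now shows that the script of every world is good.

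Conversely, let $c$ be good. Take all truthful worlds with script $c$, and all arrows between them that obey the effect laws. The equation for $Tab_c$ supplies the successors required by item 3, and acceptance supplies the one required by item 5. This is a model of $\mathcal K$. ∎

**Proof of Theorem 5.2.** The running time follows from Lemmas B.1 and 4.2. A certificate has $n+1$ bits for a static or executability law, and $O(n^2)$ bits for an effect law. Since $|Q|=O(m)$, the bounds on auxiliary symbols follow.

(⇒) Let $\mathcal T'\models\Psi$ and $M\in\mathcal M_k$. By Theorem 5.1, $M\models U_k[c]$ for a good $c$. Take a model $M_c$ of $\mathcal K$ over $Q$ as in Lemma 4.2(2). Form the model whose worlds are the valuations $w\cup z$, for $w$ in $M$ and $z$ in $M_c$. Original actions move $w$ as in $M$ and fix $z$. Auxiliary actions move $z$ as in $M_c$ and fix $w$.

This model satisfies $\mathcal K$, the frame axioms and the laws obtained from $U_k$. It is thus a model of $\mathcal T'$, and so of $\Psi$. For fixed $z$, its worlds form a copy of $M$ closed under the original actions. Hence $M\models\Psi$.

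(⇐) Let $\Psi$ be valid in $\mathcal M_k$. Take a world $w\cup z$ of a model of $\mathcal T'$, where $z$ is its part over $Q$. By Lemma 4.2(1), the script $c$ in $z$ is good.

Consider the *slice* consisting of all worlds whose part over $Q$ is $z$. By the frame axioms, it is closed under the original actions. Distinct worlds of the slice have distinct parts over $P$. Dropping the auxiliary symbols therefore gives a model $S$ in the sense of Definition 2.1, and $S\models U_k[c]$. By Theorem 5.1(2), $S$ is a generated submodel of a member of $\mathcal M_k$. So $\Psi$ is true at $w$ in $S$, and hence at $w\cup z$. ∎

## Appendix C: Proofs of Theorems 5.3–5.5

Call a formula *positive* if it is built from Boolean formulas by conjunctions and diamonds. Its truth at a world survives the addition of worlds and arrows.

**Lemma C.1.** Let $w$ be a valuation and $(\Theta_f)_{f\in F}$ a family of positive formulas. Suppose that each $\chi_w\wedge\Theta_f$ is satisfiable in $\mathcal M$, and that $\Theta_f\wedge\Theta_{f'}$ is unsatisfiable in $\mathcal M$ whenever $f\ne f'$. Then every extended action theory representing $\mathcal M$ has at least $\log_2|F|$ auxiliary atoms.

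**Proof.** Let $U$ represent $\mathcal M$. Each $\chi_w\wedge\Theta_f$ is true at a world $w_f$ of some model of $U$. By positivity it is true at $w_f$ in $G(U)$. If $w_f=w_{f'}$ with $f\neq f'$, then $\Theta_f\wedge\Theta_{f'}$ is satisfiable in a model of $U$, and hence in $\mathcal M$. So the worlds $w_f$ are pairwise distinct. They all agree on the original atoms. ∎

**Proof of Theorem 5.3.** Put $\mu=\lfloor n/5\rfloor\ge2$. Single out $4\mu$ atoms $p_i,q_i,d_{i,0},d_{i,1}$, for $1\le i\le\mu$. Call the remaining atoms, at least $\mu$ in number, *index atoms*. Choose distinct valuations $u_1,\dots,u_k$ in which only index atoms are true.

For $B\subseteq P$, let $u^B$ be $u$ with the atoms of $B$ flipped. For $1\le i\le\mu$ and $z\in\{0,1\}^\mu$, put
$$B_{i,z}=\{q_i\}\cup\{d_{j,z_j}:1\le j\le\mu\}.$$
Let $\psi_t$ be true exactly at the valuations $u_t^B$ for which $B$ is one of the following:

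- a singleton containing an index atom;
- a set $B_{i,z}$;
- a set $B_{i,z}\cup\{p_i\}$.

Such a formula can be written in polynomial size, since the possible choices of $z$ are described by $\bigwedge_j(d_{j,0}\leftrightarrow\neg d_{j,1})$. The requests are the effect laws $\Phi_t=\chi_{u_t}\to[a]\psi_t$.

Every atom is essential to $\psi_t$. To see this, flip an index atom in $u_t$, or an atom of $B_{i,z}$ in $u_t^{B_{i,z}}$, or $p_i$ in $u_t^{B_{i',z}}$ with $i'\ne i$. Each flip changes the value of $\psi_t$.

No $a$-arrow leaves $u_t$ in any member of $\mathcal M_{t-1}$. So $\Phi_t$ is valid there, and $Succ(u_t)=\emptyset$. An $a$-loop at $u_t$ can be added only at step $t$, and no step changes the worlds. Lemma 3.1(1) now gives the following criterion.

> (∗) The loop at $u_t$ can be added to a member of $\mathcal M_{t-1}$ with worlds $W\ni u_t$ if and only if every atom belongs to an inclusion-minimal member of $\{B:u_t^B\in W,\ u_t^B\models\psi_t\}$.

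Write $y_{t,i,z}=u_t^{B_{i,z}}$. These valuations are pairwise distinct. Let $F$ be the set of functions $f$ from $\{1,\dots,k\}\times\{1,\dots,\mu\}$ to $\{0,1\}^\mu$, and put
$$\Theta_f=\bigwedge_t\langle b\rangle(\chi_{u_t}\wedge\langle a\rangle\chi_{u_t})\ \wedge\bigwedge_{t,\,i,\,z\ne f(t,i)}\langle b\rangle\chi_{y_{t,i,z}}.$$

Let $W_f$ consist of all valuations except the $y_{t,i,f(t,i)}$. Start with the model on $W_f$ having all $b$-arrows and no $a$-arrows. For each $t$, the minimal sets in (∗) are the index singletons, the sets $B_{i,z}$ with $z\ne f(t,i)$, and the sets $B_{i,f(t,i)}\cup\{p_i\}$. Together they cover $P$. So all $k$ loops can be added in turn, and $\chi_{u_1}\wedge\Theta_f$ is satisfiable in $\mathcal M_k$.

Suppose that $f(t,i)\ne f'(t,i)$ and that $\Theta_f\wedge\Theta_{f'}$ is true somewhere in a member of $\mathcal M_k$. That model has the loop at $u_t$ and contains $y_{t,i,z}$ for every $z$. Then no set $B_{i,z}\cup\{p_i\}$ is minimal, and $p_i$ violates (∗). This is a contradiction.

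Since $|F|=2^{k\mu^2}$, Lemma C.1 gives the bound. ∎

**Proof of Theorem 5.4.** Clearly $\mathcal T\models\Phi_1$. In every member of $\mathcal M_1$, each world has at most one $a$-successor. Indeed, all $a$-arrows are added ones. If a world had two, removing one would not affect the truth of $[a]\bot$ anywhere, contrary to minimality.

Let $M$ have all valuations as worlds, all $b$-arrows and no $a$-arrows. For $f:Val\to Val$, let $M_f$ be $M$ with the arrows $(x,a,f(x))$ added. It falsifies $\Phi_1$. Omitting any added arrow creates an $[a]\bot$-world and makes $\Phi_1$ true everywhere. So $M_f\in contract(M,\Phi_1)$.

The positive formula
$$\Theta_f=\bigwedge_{x\in Val}\langle b\rangle(\chi_x\wedge\langle a\rangle\chi_{f(x)})$$
holds throughout $M_f$. For $f\ne f'$, the conjunction $\Theta_f\wedge\Theta_{f'}$ requires a world with two $a$-successors. Lemma C.1 applies with $|F|=2^{n2^n}$. ∎

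**Proof of Theorem 5.5.** Let $Act=\{a,b,b'\}$, $\mathcal T=\{[a]\bot,\langle b\rangle\top,\langle b'\rangle\top\}$, and
$$\Phi_1=\neg\Bigl([b][b']\langle a\rangle\top\ \vee\ [b]\bigl(\langle b'\rangle\langle a\rangle\top\wedge\langle b'\rangle[a]\bot\bigr)\Bigr).$$
Both disjuncts are false throughout every model of $\mathcal T$, so $\mathcal T\models\Phi_1$.

A set $X$ of vertices *splits* a hypergraph if every edge meets both $X$ and its complement. Deciding whether such a set exists is NP-complete [7, Set Splitting]. We may assume that the vertex set is $Val$, and that the edges are nonempty sets $E_x$, for $x\in Val$, covering all vertices. To arrange this, add at least two new vertices so as to reach a large enough power of two. Put them and all uncovered vertices into one new edge, and repeat edges as needed. This preserves the answer, and $2^n$ is linear in the size of the instance.

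For $X\subseteq Val$, let $M_X$ have all valuations as worlds, all $b$-arrows, $R_{b'}(x)=E_x$, and $a$-loops exactly at the members of $X$. Then $M_X$ falsifies $\Phi_1$ if and only if $X=Val$ or $X$ splits the hypergraph.

If no set splits it, then $M_{Val}\in contract(M_\emptyset,\Phi_1)$. If $X$ splits it, then $X\neq Val$, and $M_X$ is strictly closer than $M_{Val}$ to every model of $\mathcal T$ on these worlds. Also $M_{Val}$ is not a model of $\mathcal T$. Hence
$$M_{Val}\in\mathcal M_1\quad\text{if and only if}\quad\text{no set splits the hypergraph.}$$

With $R$ the arrows of $M_{Val}$, put
$$\Theta=\bigwedge_{x\in Val}\langle b\rangle\Bigl(\chi_x\wedge\bigwedge_{a'\in Act}\Bigl([a']\bigvee_{y\in R_{a'}(x)}\chi_y\ \wedge\bigwedge_{y\in R_{a'}(x)}\langle a'\rangle\chi_y\Bigr)\Bigr).$$
This formula has size $2^{O(n)}$. Over the original vocabulary it is satisfiable in $M_{Val}$ and in no other model.

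Suppose that a representation $\Sigma_n$ of $\mathcal M_1$ is computable in time polynomial in $n$. Then no set splits the hypergraph exactly when $\Theta$ is true at some world of some model of $\Sigma_n$. Such a model has size $2^{n^{O(1)}}$, and can be guessed and checked in that time.

Thus every coNP problem can be solved in nondeterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. By padding, coNEXP ⊆ NEXP, and so the two classes are equal. ∎
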